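\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[authoryear,round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\noindent\textbf{\Large A graphical criterion for distribution-free tests of mutual and conditional independence with right-censored lifetimes}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}

We determine which hypotheses of mutual or conditional independence among covariates and right-censored lifetimes can be tested without smoothness assumptions. Censoring comes from conditionally independent causes, and the cause is recorded. A known graph lists the variables on which each cause may depend, possibly including unobserved lifetimes. We assume a finite horizon, a chance of complete follow-up bounded away from zero, and a joint density bounded away from zero and infinity. For every graph and every hypothesis, a combinatorial criterion decides between two cases. In the first, some test has correct type 1 error at every sample size and is consistent against every alternative. In the second, there is an alternative against which no test has power above its size, at any sample size. Our tests censor pairs of subjects at a common time and then apply a kernel sign-flip test. Identifiability of the joint law turns out to be neither necessary nor sufficient for testability.

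\section{Introduction}

For uncensored data the limits of distribution-free independence testing are known. Mutual independence of any number of random vectors can be tested by permutation \citep{pfister}, and a discrete conditioning variable is handled by stratification. With a continuous conditioning variable, no valid test has power above its level \citep{shah}. This paper finds the corresponding limits when some variables are right-censored.

The question comes from \citet{rindt}. Their optHSIC test transforms a censored sample so that a permutation test can be applied, with the aim of testing $T\ind X$ when the censoring time $C$ satisfies only $C\ind T\mid X$. They prove validity when $C\ind X$. They also suggest locating a dependence by omitting coordinates of $X$ and testing again, and they close by asking for tests of mutual and conditional independence, as needed in causal inference.

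Theorem \ref{thm:main} settles when such tests exist, in the model of Section \ref{sec:model}. That model has a finite horizon, bounded positive densities, positive chances of complete follow-up, and a known graph of conditionally independent causes of censoring. There are exactly three obstructions. The first is the one found by Shah and Peters. The second is a cause of censoring that depends on a variable omitted from the hypothesis and also on a continuous variable, possibly the same one. The third is a configuration of causes that we call a \emph{knot}. If none is present, we construct a test that is valid for every sample size and consistent against every alternative.

Several consequences have no analogue for uncensored data. If censoring may depend on two continuous covariates $X_1,X_2$, then mutual independence of $T,X_1,X_2$ has an exact and consistent test, but $T\ind X_1$ has no valid and consistent test. Omitting coordinates is therefore not a harmless step. In the other direction, independence of two lifetimes can be tested exactly even if each is censored in a way that depends on the unobserved value of the other. The alternatives hidden by an obstruction can be large. In a randomized trial where censoring may depend jointly on treatment and a continuous covariate, a constant hazard difference no larger than the censoring hazard cannot be detected (Proposition \ref{prop:large}).

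Earlier tests address particular hypotheses. For one lifetime and the full covariate, \citet{fernandez} give a consistent test with pointwise asymptotic level. \citet{terschure} and \citet{martingales} obtain finite-sample validity for survival comparisons from test martingales. \citet{oakes} tests concordance of two censored lifetimes. In trials, \citet{kong} and \citet{dirienzo} give conditions on censoring under which covariate-adjusted score tests are asymptotically valid, and \citet{lean} proposes omnibus tests under conditionally independent censoring. For missing data, graphical criteria are known for testable implications \citep{mohan} and for identification \citep{nabi}. They describe what the law of the observations determines, whereas we ask what a valid test can detect. We know of no earlier classification of the latter kind for censored data.

Our proofs borrow several ideas. Pairwise comparison of censored subjects goes back to \citet{gehan}, and artificial censoring was used by \citet{jennrich}. Selection probabilities of product form are known to preserve odds ratios \citep{didelez}. Volterra equations for bivariate survival appear in \citet{prentice}. Hiding information in the fine structure of a continuous variable is the method of \citet{robins} and \citet{shah}. Knots, and the parity argument that we apply to them, resemble the hedges of \citet{shpitser}.

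Section \ref{sec:background} fixes the model. Section \ref{sec:transformation} defines the transformation, and Section \ref{sec:test} gives the test and the main theorem. Section \ref{sec:known} considers what changes when the law of the covariates is known. All proofs are in the Appendix.

\section{Background Material}\label{sec:background}

\subsection{Right-Censored Lifetimes}\label{sec:model}

Each subject has a finite list $V$ of variables, of three kinds. A \emph{discrete covariate} takes values in a finite set with at least two elements. A \emph{continuous covariate} takes values in $[0,1]$. A \emph{lifetime} $T_k$ takes values in $(0,1]$, where $T_k=1$ means survival to the horizon. Lifetimes and continuous covariates are both called \emph{continuous variables}.

Let $\nu$ be the product measure under which every covariate is uniform and every lifetime has law $\frac12\mathrm{Uniform}(0,1)+\frac12\delta_1$. We also write $\nu$ for its marginals. Inequalities and minima of vectors are coordinatewise, and $\one=(1,\dots,1)$.

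A \emph{censoring graph} is a finite set of \emph{causes}. Each cause $c$ has a set of parents $\pa(c)\subseteq V$ and censors a nonempty set of lifetimes $\ch(c)$. We denote it by $\pa(c)\to\ch(c)$. These sets are unrestricted, so a lifetime may be a parent of a cause that censors it.

Cause $c$ produces a vector of times $C^c=(C^c_k)_{k\in\ch(c)}$ in $(0,1]$. Put $C_k=\min_c C^c_k$, with $C_k=1$ if no cause censors $T_k$. We observe the covariates and, for every $k$,
\[
Z_k=\min\{T_k,C_k\},\qquad \Delta_k=1\{T_k\le C_k\},\qquad \{c: C^c_k=Z_k\}.
\]
Our tests use the last item, the recorded cause, only in Section \ref{sec:omitted}. The sample consists of $n$ i.i.d.\ subjects.

\medskip
\textbf{Assumption 1:} $V$ has a density $f$ with respect to $\nu$, and $0<\inf f\le\sup f<\infty$.

\medskip
\textbf{Assumption 2:} Given $V$, the vectors $C^c$ are independent with laws $G_c(\cdot\mid\pa(c))$, and $G_c(\{\one\}\mid\cdot)$ is bounded away from zero.

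\medskip
Let $\mathcal P$ be the set of all laws satisfying both assumptions for a given graph. The bounds are unknown and may vary with the law. The kernels $G_c$ are otherwise arbitrary. For example, a cause may censor all of its lifetimes at one common time. The setting of \citet{rindt} corresponds to the single cause $X\to T$.

\subsection{Independence hypotheses}

Let $V_1,\dots,V_r,S$ be disjoint subsets of $V$, where $r\ge2$ and the \emph{blocks} $V_j$ are nonempty. We consider
\begin{equation}\label{eq:null}
H_0:\quad V_1,\dots,V_r\ \text{ are mutually independent given } S .
\end{equation}
The set $S$ may be empty. A variable that lies in no block and not in $S$ is \emph{omitted}. A cause is \emph{active} if it censors a lifetime that lies in a block.

Let $\mathcal P_0$ be the set of laws in $\mathcal P$ that satisfy $H_0$. The remaining laws in $\mathcal P$ are the \emph{alternatives}. Tests $\varphi_n$ may be randomized. They have \emph{level} $\alpha$ if $\sup_{P\in\mathcal P_0}E_P\varphi_n\le\alpha$ for every $n$. They are \emph{exact} if $E_P\varphi_n=\alpha$ for every $n$ and every $P\in\mathcal P_0$. They are \emph{consistent} if $E_P\varphi_n\to1$ for every alternative $P$.

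\subsection{Symmetry testing using kernels}\label{sec:flip}

Let $R_1,\dots,R_N$ be i.i.d.\ Euclidean vectors, and let $\tau$ be a measurable map with $\tau\circ\tau=\mathrm{id}$. For the Gaussian kernel $\mathsf k(v,w)=\exp(-\|v-w\|^2)$, define
\[
h_i=\mathsf k(R_i,\cdot)-\mathsf k(\tau R_i,\cdot)
\]
in its reproducing kernel Hilbert space. Then $\mu=\|Eh_1\|$ is the maximum mean discrepancy (MMD) between the laws of $R_1$ and $\tau R_1$ \citep{gretton}. It is zero if and only if these laws agree \citep{sriperumbudur}.

Draw $K$ independent uniform vectors $\varepsilon\in\{-1,1\}^N$ and compute $\|\sum_i\varepsilon_ih_i\|$ for each. Let $\rho$ be the rank of $\|\sum_ih_i\|$ among all $K+1$ values, with the largest ranked first and ties broken at random. The \emph{sign-flip $p$-value} is $p=(\rho-U)/(K+1)$, where $U$ is an independent $\mathrm{Uniform}[0,1]$ variable. Its properties are standard.

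\begin{lemma}\label{lem:flip}
If $\mu=0$, then $p\sim\mathrm{Uniform}[0,1]$. If $\mu>0$, then
\[
P\{p>1/(K+1)\}\le 8(K+1)/(N\mu^2).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Data transformation based on pairing}\label{sec:transformation}

\subsection{Objective of the transformation}

We begin with a single statement $A\ind B\mid D$, where $A,B,D$ are disjoint subsets of $V$ and $D$ consists of discrete covariates. Lifetimes outside $A\cup B$ are ignored in this section, and $T,C,Z$ denote vectors indexed by the lifetimes in $A\cup B$.

Without censoring, the statement says that two subjects with the same value of $D$ can exchange their values of $B$ without changing their joint law. We seek a function of the censored data of two subjects that inherits this symmetry and loses it under every alternative.

\subsection{Definition of the transformation}

\begin{algorithm}[H]
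\caption{The record of a pair of subjects}\label{alg:pair}
\KwIn{The observations of subjects $i=1,2$, and the sets $A,B,D$.}
If $D^{(1)}\ne D^{(2)}$, return a fixed dummy value\;
Set $M=\min\{Z^{(1)},Z^{(2)}\}$ and $F^{(i)}_k=\Delta^{(i)}_k\,1\{Z^{(i)}_k=M_k\}$\;
Let $\mathsf a_i$ list the covariates of subject $i$ in $A$, and $F^{(i)}_k$ for the lifetimes in $A$\;
Define $\mathsf b_i$ in the same way from $B$\;
\KwOut{The record $R=(D^{(1)},M,\mathsf a_1,\mathsf a_2,\mathsf b_1,\mathsf b_2)$.}
\end{algorithm}

\medskip
In each coordinate, both subjects are thus censored as soon as either leaves observation. Note that $F^{(i)}_k=1\{T^{(i)}_k=M_k\}$. We code records as Euclidean vectors. The map $\tau$ exchanges $\mathsf b_1$ with $\mathsf b_2$ and fixes the dummy value.

\subsection{Properties of the transformation}

\begin{definition}
Censoring is \emph{separable} for $(A,B,D)$ if a version of the conditional law of $C$ satisfies
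\[
P(C\ge m\mid A,B,D)=g^A_m(A,D)\,g^B_m(B,D)\qquad\text{for all }m,
\]
where $g^A$ and $g^B$ are jointly measurable and bounded away from zero and infinity.
\end{definition}

For one lifetime and a binary treatment, a condition of this form was used by \citet{kong}.

\begin{theorem}\label{thm:pair}
Suppose that Assumption 1 holds and censoring is separable for $(A,B,D)$. Then $R$ and $\tau R$ have the same law if and only if $A\ind B\mid D$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{Intuition behind the transformation}

After pairing, the two subjects share the censoring vector $\min\{C^{(1)},C^{(2)}\}$. Its survival function is a product of four factors, and exchanging $B^{(1)}$ with $B^{(2)}$ only reorders them. This gives the symmetry, and no factor needs to be estimated.

The converse cannot rest on recovering the law of the lifetimes, since under informative censoring that law is not identifiable \citep{tsiatis}. Instead, the symmetry yields an integral equation that expresses the dependence at a vector of times through the dependence at later times. Starting from the horizon, we show that its only solutions are product densities.

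\section{Applying MMD to the transformed dataset: pairMMD}\label{sec:test}

\subsection{Knots}

For a cause $c$, let $\Pi(c)$ be the set of blocks that contain a \emph{continuous} parent of $c$. For a set $J$ of causes, let $\Pi(J)=\bigcup_{c\in J}\Pi(c)$.

\begin{definition}\label{def:knot}
A nonempty set $J$ of causes is a \emph{knot} if
\begin{itemize}
\item[(K1)] the bipartite graph on $J\cup\Pi(J)$ that joins each $c$ to the blocks in $\Pi(c)$ is connected;
\item[(K2)] every $c\in J$ censors a lifetime in some block of $\Pi(J)$;
\item[(K3)] the parents of the causes in $J$, discrete or continuous, meet at least two blocks.
\end{itemize}
\end{definition}

\begin{definition}
The hypothesis \eqref{eq:null} is \emph{obstructed} if at least one of the following holds:
\begin{itemize}
\item[(O1)] $S$ contains a continuous variable;
\item[(O2)] an active cause has an omitted parent and a continuous parent, which may coincide;
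\item[(O3)] there is a knot.
\end{itemize}
\end{definition}

Informally, a continuous parent can carry information about its whole block at a scale too fine to be seen in the sample. By (K1), the causes in a knot can use such information to coordinate. By (K2), they can then censor subjects according to the very lifetimes being censored. By (K3), the resulting distortion can imitate dependence between blocks.

\subsection{Definition of the test}

\begin{proposition}\label{prop:stages}
Suppose that $H_0$ is not obstructed and that no active cause has an omitted parent. From the graph and the hypothesis one can construct a list of $L\le 3r-1$ statements $A_l\ind B_l\mid D_l$, with $D_l$ discrete, such that for every law in $\mathcal P$:
\begin{enumerate}
\item $H_0$ holds if and only if all $L$ statements hold;
\item if statements $1,\dots,l-1$ hold, then censoring is separable for $(A_l,B_l,D_l)$.
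\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{algorithm}[H]
\caption{pairMMD}\label{alg:test}
\KwIn{The sample, the list of Proposition \ref{prop:stages}, and a level $\alpha$.}
Set $\alpha'=1-(1-\alpha)^{1/L}$ and fix an integer $K\ge1/\alpha'$\;
Form $L$ disjoint groups, each consisting of $N=\lfloor n/(2L)\rfloor$ disjoint pairs\;
\For{$l=1,\dots,L$}{
Apply Algorithm \ref{alg:pair} with $(A_l,B_l,D_l)$ to the pairs in group $l$\;
Compute the sign-flip $p$-value $p_l$ of the resulting records\;}
\KwOut{Reject $H_0$ if $\min_lp_l\le\alpha'$.}
\end{algorithm}

\subsection{Omitted discrete parents}\label{sec:omitted}

If (O2) fails, an active cause with an omitted parent has only discrete parents. We remove these parents by adding artificial censoring. The next lemma supplies the censoring times. It is a sampling version of the redistribution of mass to the right in \citet{efron}.

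\begin{lemma}\label{lem:draw}
Let $c$ have only discrete parents, and let $d$ be a value of $\pa(c)$. There is a procedure that, for every law in $\mathcal P$, turns an infinite i.i.d.\ sequence of observations into i.i.d.\ draws from $G_c(\cdot\mid d)$. The number of observations read for each draw has finite mean.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Take the first $n'=\lfloor n/\log(n+2)\rfloor$ subjects as the main sample, and use the others to generate draws. For each active cause $c$ with an omitted parent, censor each main subject further by one fresh draw from $G_c(\cdot\mid d')$ for every value $d'$ other than the subject's own. Then apply Algorithm \ref{alg:test} to the main sample, treating these causes as having no parents. If the observations run out before all draws are made, accept $H_0$.

\subsection{Theoretical results on pairMMD}

\begin{theorem}\label{thm:main}
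Fix a censoring graph, a hypothesis \eqref{eq:null} and $\alpha\in(0,1)$. Let $\mathcal P$ be defined by Assumptions 1 and 2.
\begin{enumerate}
\item[(i)] If $H_0$ is not obstructed, then pairMMD, preceded when necessary by the step of Section \ref{sec:omitted}, has level $\alpha$ and is consistent. It is exact if no active cause has an omitted parent.
\item[(ii)] If $H_0$ is obstructed, there is an alternative $Q$ such that, for every $n$ and every test $\varphi_n$,
\begin{equation}\label{eq:nopower}
E_Q\varphi_n\le\sup_{P\in\mathcal P_0}E_P\varphi_n .
\end{equation}
The law $Q$ can be chosen so that the censoring times are independent of $V$ and the probability of any censoring before the horizon is as small as desired.
\end{enumerate}
Hence consistent tests of level $\alpha$ exist if and only if $H_0$ is not obstructed.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Since $Q$ does not depend on $n$, part (ii) also excludes consistent tests with uniform asymptotic level $\alpha$. The case (O1) is essentially due to \citet{shah}.

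Table \ref{tab:examples} lists examples. Row 1 is the problem of \citet{rindt}. In row 3 the joint law is identifiable, but the hypothesis is obstructed. In row 5 censoring is informative and the joint law is not identifiable, but there is an exact and consistent test. In row 10 neither cause is a knot by itself, while the two together are.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}rlll@{}}
\toprule
& \textbf{Hypothesis} & \textbf{Causes of censoring} & \textbf{Valid, consistent test}\\
\midrule
1 & $T\ind(X_1,X_2)$ & $\{X_1,X_2\}\to T$ & Yes, exact\\
2 & $T\ind X_1\ind X_2$ & $\{X_1,X_2\}\to T$ & Yes, exact\\
3 & $T\ind X_1$ & $\{X_1,X_2\}\to T$ & No, by (O2)\\
4 & $T\ind X_1$ & $D\to T$ & Yes\\
5 & $T\ind X_1$ & $T\to T$;\ \ $X_1\to T$ & Yes, exact\\
6 & $(T,X_1)\ind D$ & $X_1\to T$;\ \ $D\to T$ & Yes, exact\\
7 & $(T,X_1)\ind D$ & $\{X_1,D\}\to T$ & No, by (O3)\\
8 & $T_1\ind\dots\ind T_q\ind X_1$ & $X_1\to\{T_1,\dots,T_q\}$ & Yes, exact\\
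9 & $T_1\ind T_2$ & $T_2\to T_1$;\ \ $T_1\to T_2$ & Yes, exact\\
10 & $T_1\ind T_2\ind X_1$ & $\{T_2,X_1\}\to T_1$;\ \ $\{T_1,X_1\}\to T_2$ & No, by (O3)\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem \ref{thm:main}. The covariates $X_1,X_2$ are continuous and $D$ is discrete. A chain of $\ind$ signs denotes mutual independence.}\label{tab:examples}
\end{table}

\subsection{Computational cost of pairMMD}

For a fixed hypothesis, Algorithm \ref{alg:test} takes $O(Kn^2)$ operations. The criterion can be checked in time polynomial in the size of the graph, without listing sets of causes. First check (O1), (O2), and whether a single cause is a knot. Then run the splitting procedure of Section \ref{app:stages}, which computes connected components at most $r-1$ times. If a split fails, it exhibits a knot. If all checks pass, the proof of part (i) applies, and part (ii) then implies that there is no knot.

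\section{Testing when the law of the covariates is known}\label{sec:known}

In a randomized trial the law of the treatment is known. Without censoring, this knowledge gives valid tests even after conditioning on continuous covariates \citep{candes}. We now examine how much of this survives censoring.

\subsection{Large effects that cannot be detected}

The general construction behind Theorem \ref{thm:main}(ii) gives weakly dependent alternatives. In rows 3 and 7 of Table \ref{tab:examples}, strong dependence can be hidden too. The proof imitates the extreme case of the bounds of \citet{peterson}, in which subjects are censored just before they fail.

\begin{proposition}\label{prop:large}
Let $V=(X,W,T)$, where $X$ is a covariate and $W$ is a continuous covariate, and let the only cause be $\{X,W\}\to T$. Let $H_0$ be either $T\ind X$ or $(T,W)\ind X$. Under $Q\in\mathcal P$, let $W$ be uniform and independent of $(X,T,C)$, and let $T$ and $C$ have bounded hazards $\lambda(t\mid x)>0$ and $\gamma(t\mid x)$ on $(0,1)$. Suppose that some measurable $\lambda^*$ satisfies
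\[
\lambda(t\mid x)\le\lambda^*(t)\le\lambda(t\mid x)+\gamma(t\mid x)\qquad\text{for all }t,x .
\]
Then \eqref{eq:nopower} holds, even with the supremum restricted to null laws that give $(X,W)$ the same law as $Q$ does.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

For example, take two arms with constant hazards $\lambda_0$ and $1.5\lambda_0$, and a constant censoring hazard $0.5\lambda_0$. A test that is valid for all censoring depending on $(X,W)$ has power at most $\alpha$ against this hazard ratio of $1.5$, however large the trial.

\subsection{Conditioning on continuous covariates}

\begin{theorem}\label{thm:modelx}
Let $V$ consist of a covariate $X$, a set $W$ of further covariates and a set $T$ of lifetimes. Restrict $\mathcal P$ to the laws under which $X$ given $W$ has a known density $q(x\mid w)$, bounded away from zero and infinity. Let $H_0$ be $X\ind T\mid W$.

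If no cause has both $X$ and another continuous variable among its parents, there is an exact and consistent test. Otherwise there is an alternative $Q$ that satisfies \eqref{eq:nopower} for every $n$ and every test.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Discussion}

Under Assumptions 1 and 2, Theorem \ref{thm:main} decides for each censoring graph and each hypothesis of mutual or conditional independence whether a valid and consistent test exists. When it does, the pairing transformation provides one. When it does not, a valid and consistent test must rely on assumptions beyond the graph, such as smoothness or a parametric model.

Three limits of these results should be noted. Pairing discards information, and we neither claim that pairMMD is efficient nor report simulations. The impossibility results concern uniform control of the type 1 error, and pointwise asymptotic control is a separate question (see \citealp{sutherland}, for uncensored data). Finally, part (ii) exhibits undetectable alternatives without describing all of them. Such a description for general knots remains open.

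\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:flip}}

Replacing $R_i$ by $\tau R_i$ changes the sign of $h_i$. If $\mu=0$, then $(h_i)_i$ therefore has the same law as $(\varepsilon^0_ih_i)_i$ for a further independent uniform sign vector $\varepsilon^0$. The vectors $\varepsilon^0,\varepsilon^0\varepsilon^1,\dots,\varepsilon^0\varepsilon^K$ are i.i.d., so the $K+1$ statistics are exchangeable. Hence $\rho$ is uniform on $\{1,\dots,K+1\}$ and $p$ is uniform on $[0,1]$.

Now let $\mu>0$. Since $\|h_i\|^2\le2$, both $\sum_i(h_i-Eh_i)$ and $\sum_i\varepsilon_ih_i$ have mean squared norm at most $2N$. Each has norm at least $N\mu/2$ with probability at most $8/(N\mu^2)$. Outside these $K+1$ events, $\rho=1$ and so $p\le1/(K+1)$. \qed

\subsection{Proof of Theorem \ref{thm:pair}}

The record contains the common value of $D$. We may therefore condition on $D^{(1)}=D^{(2)}=d$ for each $d$ in turn, and drop $D$ from the notation.

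\medskip
\emph{Independence implies symmetry.} Put $C^\wedge=\min\{C^{(1)},C^{(2)}\}$. Given $A^{(i)},B^{(i)}$ for $i=1,2$, the probability that $C^\wedge\ge m$ is
\[
g^A_m(A^{(1)})\,g^B_m(B^{(1)})\,g^A_m(A^{(2)})\,g^B_m(B^{(2)}).
\]
This is symmetric in $B^{(1)},B^{(2)}$, and it determines the conditional law of $C^\wedge$. If $A\ind B$, it follows that
\[
(A^{(1)},A^{(2)},B^{(1)},B^{(2)},C^\wedge)\overset d=(A^{(1)},A^{(2)},B^{(2)},B^{(1)},C^\wedge).
\]
We have $M=\min\{T^{(1)},T^{(2)},C^\wedge\}$ and $F^{(i)}_k=1\{T^{(i)}_k=M_k\}$. So the function that maps the left side to $R$ maps the right side to $\tau R$.

\medskip
\emph{Symmetry implies independence.} Write values of $A$ and $B$ as $a=(x,s)$ and $b=(y,t)$, where $x,y$ are covariates and $s,t$ are vectors of lifetimes. An empty vector of lifetimes counts as equal to $\one$. Put $m=(s,t)$, $a'=(x',s')$ and $b'=(y',t')$. The density $f(a,b)$ of $(A,B)$ is bounded away from zero and infinity. Below, $\kappa$ denotes constants that depend only on the law.

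\medskip
\emph{Step 1: an integral equation.} Consider the event that all indicators in $\mathsf a_1$ and $\mathsf b_1$ equal one. It says that $C^{(1)}\ge T^{(1)}$ and $Z^{(2)}\ge T^{(1)}$. On this event, the density of $M=m$ together with covariates $x,x',y,y'$ in $\mathsf a_1,\mathsf a_2,\mathsf b_1,\mathsf b_2$ is
\[
f(a,b)g^A_m(a)g^B_m(b)\iint_{s'\ge s,\ t'\ge t}f(a',b')g^A_m(a')g^B_m(b')\,\nu(ds')\nu(dt').
\]
The image of this event under $\tau$ is the event that all indicators in $\mathsf a_1$ and $\mathsf b_2$ equal one. There subject 1 has variables $(a,b')$, subject 2 has variables $(a',b)$, and both censoring vectors are at least $m$. The corresponding density is
\[
\int_{t'\ge t}f(a,b')g^A_m(a)g^B_m(b')\,\nu(dt')\int_{s'\ge s}f(a',b)g^A_m(a')g^B_m(b)\,\nu(ds').
\]
By symmetry the two densities agree. Cancelling $g^A_m(a)g^B_m(b)$, we obtain for almost all $(a,b,x',y')$
\begin{equation}\label{eq:volterra}
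\iint_{s'\ge s,\ t'\ge t}\{f(a,b)f(a',b')-f(a,b')f(a',b)\}\,g^A_m(a')g^B_m(b')\,\nu(ds')\nu(dt')=0 .
\end{equation}

\emph{Step 2: normalizing at the horizon.} Define
\[
f_A(a)=\int f(a,(y,\one))\,\nu(dy),\qquad f_B(b)=\int f((x,\one),b)\,\nu(dx),
\]
and let $f_*=\int f_A(x,\one)\,\nu(dx)=\int f_B(y,\one)\,\nu(dy)$. Define $\xi$ by
\[
f(a,b)=f_A(a)f_B(b)\{1+\xi(a,b)\}/f_* .
\]
Then $1+\xi$ is bounded away from zero and infinity, and it suffices to show that $\xi=0$ almost everywhere. By construction,
\begin{equation}\label{eq:boundary}
\int\xi(a,(y,\one))f_B(y,\one)\,\nu(dy)=0\qquad\text{for all }a,
\end{equation}
and likewise with the two sides exchanged.

Let $\mu^B_m$ be the following law for $b'$. First draw $y'$ with density $f_B(y',\one)/f_*$. Then draw $t'$ with density proportional to $1\{t'\ge t\}g^B_m(b')f_B(b')$. The normalizing constant is bounded below because $\nu$ has an atom at $\one$. So $\mu^B_m$ has density at most $\kappa$ with respect to $\nu$, uniformly in $m$. Define $\mu^A_m$ in the same way.

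Divide \eqref{eq:volterra} by the two normalizing constants, and integrate over $x'$ and $y'$ with the densities just specified. For almost all $(a,b)$ this gives
\begin{equation}\label{eq:xi}
\{1+\xi(a,b)\}(1+\xi_3)=(1+\xi_1)(1+\xi_2),
\end{equation}
where
\[
\xi_1=\int\xi(a,b')\,\mu^B_m(db'),\quad
\xi_2=\int\xi(a',b)\,\mu^A_m(da'),\quad
\xi_3=\iint\xi\,d\mu^A_m\,d\mu^B_m .
\]

\emph{Step 3: uniqueness.} Let $w(u)=2-u$ for $u<1$ and $w(1)=0$. For a vector of times put $w(t)=\sum_kw(t_k)$. For $\theta\ge1$ define the finite norm
\[
\|\xi\|_\theta=\operatorname*{ess\,sup}_{a,b}\ |\xi(a,b)|\,e^{-\theta\{w(s)+w(t)\}} .
\]
If $t\ne\one$, then
\[
\int_{t'\ge t}e^{\theta\{w(t')-w(t)\}}\,\nu(dt')\le\tfrac12(\theta^{-1}+e^{-\theta})\le\theta^{-1}.
\]
Indeed, the integral is a product over coordinates. A coordinate with $t_k<1$ contributes at most the middle expression, and every coordinate contributes at most one. Hence, for almost every $a'$ and all $m$ with $t\neq\one$,
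\[
\Bigl|\int\xi(a',b')\,\mu^B_m(db')\Bigr|\le\frac\kappa\theta\,\|\xi\|_\theta\,e^{\theta\{w(s')+w(t)\}} .
\]
The same bound holds when $t=\one$, since the left side then vanishes by \eqref{eq:boundary}.

Taking $a'=a$ bounds $\xi_1$. Integrating over $\mu^A_m$, under which $w(s')\le w(s)$, bounds $\xi_3$. Exchanging the two sides bounds $\xi_2$. Thus
\[
|\xi_i|\le\kappa\,\theta^{-1}\|\xi\|_\theta\,e^{\theta\{w(s)+w(t)\}},\qquad i=1,2,3.
\]
By \eqref{eq:xi}, $\xi(a,b)=(\xi_1+\xi_2+\xi_1\xi_2-\xi_3)/(1+\xi_3)$. Here $|\xi_2|$ is bounded above and $1+\xi_3$ is bounded below, by positive constants that do not depend on $\theta$. So $\|\xi\|_\theta\le\kappa\|\xi\|_\theta/\theta$, and taking $\theta>\kappa$ gives $\xi=0$. \qed

\subsection{Proof of Proposition \ref{prop:stages}}\label{app:stages}

Since (O1) fails, $S$ is discrete. Split each block $V_j$ into its discrete part $U_j$ and its continuous part $Y_j$. Put $U=(S,U_1,\dots,U_r)$ and $U_{-j}=(U_i)_{i\ne j}$. For a set $\mathcal G$ of blocks, let $Y_{\mathcal G}$ collect their continuous parts and $Y_{-\mathcal G}$ those of the other blocks. Factorizing the density shows that $H_0$ is equivalent to the following three conditions together:
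\begin{itemize}
\item[(a)] $Y_1,\dots,Y_r$ are mutually independent given $U$;
\item[(b)] $Y_j\ind U_{-j}\mid(S,U_j)$ for every $j$;
\item[(c)] $U_j\ind U_{-j}\mid S$ for every $j$.
\end{itemize}
We replace (a) by $r-1$ statements and list them before those in (b) and (c). A statement with an empty side is trivially true and does no harm.

For any set of lifetimes, Assumption 2 gives
\begin{equation}\label{eq:product}
P(C\ge m\mid V)=\prod_c\bar G_c(m\mid\pa(c)).
\end{equation}
The product runs over the causes that censor one of these lifetimes, and $\bar G_c(m\mid\pa(c))$ is the conditional probability that $C^c_k\ge m_k$ for all such lifetimes in $\ch(c)$. Every factor is bounded away from zero.

\medskip
\emph{Splitting the blocks.} Call a set $\mathcal G$ of blocks \emph{closed} if every cause that censors a lifetime in $\mathcal G$ has $\Pi(c)\subseteq\mathcal G$ or $\Pi(c)\cap\mathcal G=\emptyset$. The set of all blocks is closed.

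Let $\mathcal G$ be closed with at least two elements. Let $J$ consist of the causes that censor a lifetime in $\mathcal G$ and have $\emptyset\ne\Pi(c)\subseteq\mathcal G$. Form the bipartite graph on $J\cup\mathcal G$ that joins $c$ to $\Pi(c)$. If it were connected, then $\Pi(J)=\mathcal G$ and $J$ would be a knot. So it has at least two components, each containing a block.

Let $\mathcal A$ be the set of blocks in one component, and let $\mathcal B=\mathcal G\setminus\mathcal A$. For every cause that censors a lifetime in $\mathcal G$,
\begin{equation}\label{eq:three}
\Pi(c)\subseteq\mathcal A,\qquad\text{or}\qquad\Pi(c)\subseteq\mathcal B,\qquad\text{or}\qquad\Pi(c)\cap\mathcal G=\emptyset .
\end{equation}
In particular, $\mathcal A$ and $\mathcal B$ are closed. Append $Y_{\mathcal A}\ind Y_{\mathcal B}\mid U$ to the list, and continue with $\mathcal A$ and $\mathcal B$ until only single blocks remain. The resulting $r-1$ statements are together equivalent to (a).

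\medskip
\emph{Separability for a split.} If the earlier statements hold, then $Y_{\mathcal G}\ind Y_{-\mathcal G}\mid U$, by induction along the splits that lead to $\mathcal G$. No active cause has an omitted parent. So by \eqref{eq:three}, the product \eqref{eq:product} is a function of $(m,Y_{\mathcal A},U)$, times a function of $(m,Y_{\mathcal B},U)$, times a function of $(m,Y_{-\mathcal G},U)$. Taking the conditional expectation given $(Y_{\mathcal G},U)$ turns the last factor into a function of $(m,U)$. This proves separability.

\medskip
\emph{Separability for (b).} Let $c$ censor a lifetime in $V_j$. If $V_j\in\Pi(c)$, then $\{c\}$ satisfies (K1) and (K2). It must therefore violate (K3), so $\pa(c)\subseteq V_j\cup S$. If $V_j\notin\Pi(c)$, the parents of $c$ lie in $U$ and in the continuous parts $Y_{-j}$ of the other blocks.

Thus \eqref{eq:product} is a function of $(m,Y_j,S,U_j)$ times a function of $(m,Y_{-j},U)$. Under (a), taking the conditional expectation given $(Y_j,U)$ turns the second factor into a function of $(m,U)$. This proves separability.

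The statements in (c) contain no lifetimes, so separability holds trivially. \qed

\subsection{Proof of Lemma \ref{lem:draw}}

Use only subjects with $\pa(c)=d$, an event of positive probability, and only the coordinates in $\ch(c)$. Let $E_k$ be the minimum of $T_k$ and the times of all other causes acting on it. Then $Z=\min\{C^c,E\}$, and $C^c\ind E$ among these subjects. The function $\sigma(u)=P(E\ge u)$ satisfies $\sigma(u)\ge\sigma(\one)>0$. The event $C^c\le E$ is observable, and on it $Z=C^c$.

Run the following chain from $u=0$. Read subjects until one has $Z\ge u$. If that subject has $C^c\le E$, move to $Z$. Otherwise the chain dies. Stop on reaching $\one$.

From $u$, the chain moves to $du'$ with probability
\[
P(C^c\in du'\mid C^c\ge u)\,\sigma(u')/\sigma(u).
\]
So $1/\sigma(u)$, set to zero after death, is a bounded martingale. The chain terminates, because any subject with $Z=\one$ sends it to $\one$. By optional stopping, it reaches $\one$ from $u$ with probability $\sigma(\one)/\sigma(u)$. Since $\sigma(0)=1$,
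\[
P(\text{first move is to }du',\ \text{chain reaches }\one)=\sigma(\one)\,G_c(du'\mid d).
\]
Restart until a run reaches $\one$, and return the first move of that run. The output has law $G_c(\cdot\mid d)$.

The procedure ends no later than the first subject with $\pa(c)=d$ and $Z=\one$. The number of observations read is therefore a stopping time with finite mean, and repeating the procedure on the remaining observations gives independent draws. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

Suppose first that no active cause has an omitted parent. Under $H_0$, Proposition \ref{prop:stages} shows that every statement is true and has separable censoring. By Theorem \ref{thm:pair} and Lemma \ref{lem:flip}, every $p_l$ is uniform. The $p_l$ come from disjoint groups and are independent. So the rejection probability is $1-(1-\alpha')^L=\alpha$.

Under an alternative, let $l$ index the first false statement. Its censoring is separable by Proposition \ref{prop:stages}, so Theorem \ref{thm:pair} gives $\mu>0$. By Lemma \ref{lem:flip}, $p_l\le1/(K+1)\le\alpha'$ with probability tending to one.

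In the general case, first suppose that the auxiliary sample of Section \ref{sec:omitted} is infinite. After the added censoring, the vector of a modified cause $c$ is the minimum of independent draws from $G_c(\cdot\mid d')$, one for every value $d'$. This law does not depend on $V$ and has an atom at $\one$.

The main subjects are therefore i.i.d.\ from a law that satisfies Assumptions 1 and 2 for the graph in which the modified causes have no parents. The law of $V$ is unchanged, and deleting these parents creates no obstruction. So this idealized test is exact and consistent.

The actual test agrees with the idealized one unless the observations run out, and then it accepts. Its level is therefore at most $\alpha$. For each fixed law, the expected number of auxiliary observations needed is $O(n')=o(n)$. By Markov's inequality they run out with probability tending to zero, so the actual test is consistent. \qed

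\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:hard}

Let $P_*$ be the law under which $V\sim\nu$ and all $C^c_k$ are independent of $V$ and of each other. Each $C^c_k$ is uniform on $(0,1)$ with a small probability $\eta>0$, and equals 1 otherwise.

We use three kinds of functions.
\begin{itemize}
\item For a continuous variable, $\phi$ equals $1$ on $(\frac12,\frac34)$, $-1$ on $(\frac34,1)$ and $0$ elsewhere. For a discrete variable, $\phi$ equals $1$ at one value, $-1$ at another and $0$ elsewhere. In both cases $\int\phi\,d\nu=0$.
\item For a censoring time, $\chi(z)=1-(2/\eta)1\{z<\frac12\}$. It has mean zero under $P_*$ and equals one on $[\frac12,1]$.
\item A \emph{random sign function} $u$ is built by cutting $[0,1)$ into $H$ equal intervals. On the two halves of each interval, $u$ takes the values $(1,-1)$ or $(-1,1)$, according to independent fair coins. We set $u(1)=0$. Then $\int u\,d\nu=0$, $Eu(y)=0$ and $u(y)^2=1\{y<1\}$.
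\end{itemize}

\begin{lemma}\label{lem:mix}
Take a connected graph without loops on the vertices $1,\dots,q$. Attach to each edge $e$ a continuous variable $Y_e$ and an independent random sign function $u_e$. Attach to each vertex a fixed bounded function $F_i$ of the variables and censoring times. For $\epsilon>0$ with $\epsilon\max_i\sup|F_i|\le\frac12$, put
\[
\ell_u=\prod_{i=1}^q\Bigl\{1+\epsilon F_i\prod_{e\ni i}u_e(Y_e)\Bigr\},\qquad
\bar\ell=1+\epsilon^q\prod_{i=1}^qF_i\prod_e1\{Y_e<1\}.
\]
Suppose that $\int\bar\ell\,dP_*=1$. Let $P_u$ and $\bar P$ be the laws with densities proportional to $\ell_u$ and $\bar\ell$ with respect to $P_*$. Then, for fixed $n$, the mixture $E_uP_u^n$ converges to $\bar P^n$ in total variation as $H\to\infty$.
\end{lemma}

\begin{proof}
Expand $\ell_u$ as a sum over sets of vertices. If a set contains exactly one end of some edge, its term has mean zero over $u$. Since the graph is connected, only the empty set and the full set remain. Hence $E_u\ell_u=\bar\ell$.

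Let $v_1,\dots,v_n$ be the full data of $n$ subjects. Suppose that no continuous variable falls in the same one of the $H$ intervals for two subjects. Then the $\ell_u(v_i)$ depend on disjoint sets of coins, so
\[
E_u\prod_i\ell_u(v_i)=\prod_i\bar\ell(v_i).
\]
The exceptional set has $P_*^n$-probability $O(n^2/H)$, and $2^{-q}\le\ell_u\le2^q$. So the left side converges to the right side in $L^1(P_*^n)$.

Let $\zeta_u=\int\ell_u\,dP_*$. The cases $n=1,2$ give $E_u\zeta_u=1$ and $E_u\zeta_u^2\to1$. As $\zeta_u\ge2^{-q}$, it follows that $E_u|\zeta_u^{-n}-1|\to0$. So the density $E_u\{\zeta_u^{-n}\prod_i\ell_u(v_i)\}$ of the mixture has the same limit in $L^1(P_*^n)$.
\end{proof}

For each obstruction we choose $\ell_u$ so that $P_u\in\mathcal P_0$ for every $u$. Each factor that contains a censoring time will have the form $1+\epsilon\chi(C^c_k)\psi$, with $\psi$ a function of $\pa(c)$, and there will be at most one such factor for each cause. Because $\chi$ has mean zero, this factor is a conditional density for $C^c$ given $\pa(c)$. The remaining factors, normalized, form the density of $V$. All factors lie in $[\frac12,\frac32]$, so Assumptions 1 and 2 hold. It remains to check $H_0$ in each case.

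\medskip
\emph{Case (O1).} Let $Y\in S$ be continuous, and take variables $Y_1\in V_1$ and $Y_2\in V_2$. Set
\[
\ell_u=\{1+\epsilon\phi(Y_1)u(Y)\}\{1+\epsilon\phi(Y_2)u(Y)\}.
\]
Given $S$, this is a product over the blocks. In the other two cases we may assume that (O1) fails.

\medskip
\emph{Case (O2).} Let $c$ censor a lifetime $T_k$ in a block, and let $c$ have an omitted parent $W$ and a continuous parent $Y$. Take a variable $Y^*$ in a block that does not contain $T_k$. Put $\omega=u(W)$ if $W$ is continuous, and $\omega=\phi(W)u(Y)$ if $W$ is discrete. Set
\[
\ell_u=\{1+\epsilon\phi(T_k)\phi(Y^*)\,\omega\}\{1+\epsilon\chi(C^c_k)\,\omega\}.
\]
The function $\omega$ integrates to zero over $W$. So the variables other than $W$ have law $\nu$, and $H_0$ holds.

\medskip
\emph{Case (O3).} Let $J$ be a knot, and use the connected graph in (K1). To the edge joining $c$ and $V_j$, attach a continuous parent of $c$ that lies in $V_j$. By (K2), choose for each $c\in J$ a lifetime $T_{k(c)}$ that $c$ censors and that lies in a block of $\Pi(J)$. Let $\mathcal K$ be the set of chosen lifetimes. To the vertices attach
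\[
F_c=\chi(C^c_{k(c)}),\qquad F_{V_j}=\prod_{T_k\in\mathcal K\cap V_j}\phi(T_k).
\]
If $\mathcal K$ lies within one block, then by (K3) some $c\in J$ has a parent $Y^*$ in another block. In that case multiply this one $F_c$ by $\phi(Y^*)$.

In $\ell_u$, the factor of a cause involves only its own censoring time and its parents. The factor of a block involves only variables in that block. So the density of $V$ is a product over the blocks, and $H_0$ holds.

\medskip
\emph{The alternative.} Put $\mathcal K=\emptyset$ in case (O1) and $\mathcal K=\{T_k\}$ in case (O2). In all three cases,
\[
\bar\ell=1+\epsilon^q\,\Phi(V)\prod_{T_k\in\mathcal K}\chi_k ,
\]
where $\chi_k$ is a product of terms $\chi(C^c_k)$, and $\Phi$ is a product of functions of single variables. Since $\phi(1)=0$ for a continuous variable, the factor of each $T_k\in\mathcal K$ in $\Phi$ is exactly $\phi(T_k)$, and that of $Y^*$ is $\phi(Y^*)$. Under $\nu$ the function $\Phi$ has mean zero, so $\int\bar\ell\,dP_*=1$.

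Let $Q$ have density $1+\epsilon^q\Phi(V)$ with respect to $P_*$. Then $Q\in\mathcal P$. Its censoring times are independent of $V$, and each is below 1 with probability $\eta$.

We check that $Q$ violates $H_0$. After the omitted variables are integrated out, the conditional density of the blocks given $S$ is
\[
1+\kappa(S)\prod_j\Phi_j(V_j).
\]
Here $\kappa(S)>0$ with positive probability, no $\Phi_j$ vanishes almost everywhere, and at least two of the $\Phi_j$ have mean zero. So each block has conditional law $\nu$, while their joint conditional law differs from $\nu$ whenever $\kappa(S)>0$.

\medskip
\emph{The laws $Q$ and $\bar P$ give the same observations.} Let $O_k$ be everything that is observed about lifetime $k$. The variable $\phi(T_k)(\chi_k-1)$ can be nonzero only if $C_k<\frac12<T_k$. On that event $O_k$ is a function of the censoring times alone. Under $P_*$ these times are independent of $T_k$, and $\phi(T_k)$ has mean zero. Hence $E_*\{\phi(T_k)(\chi_k-1)\psi(O_k)\}=0$ for every bounded $\psi$, that is,
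\[
E_*\{\phi(T_k)\chi_k\mid O_k\}=E_*\{\phi(T_k)\mid O_k\}.
\]
Under $P_*$, the covariates and the groups $(T_k,(C^c_k)_c)$ are mutually independent. The conditional expectation of a product over these groups, given the observations, is therefore the product of the conditional expectations. So $\bar\ell$ and $1+\epsilon^q\Phi$ have the same conditional expectation given the observations, as claimed.

Lemma \ref{lem:mix} now gives, for every $n$ and every test,
\[
E_Q\varphi_n=E_{\bar P}\varphi_n=\lim_{H\to\infty}E_uE_{P_u}\varphi_n\le\sup_{P\in\mathcal P_0}E_P\varphi_n .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:large}}

For $t\in(0,1]$ and $\delta\in(0,1)$, define a law $P_{t,\delta}$ of $(X,T,C)$ as follows. Draw $X$ as under $Q$. Given $X=x$, draw independently
\begin{itemize}
\item $T=\min\{t+\delta U,1\}$, with $U$ uniform on $(0,1)$;
\item $C'\in(0,1]$, with hazard $\lambda(\cdot\mid x)+\gamma(\cdot\mid x)-\lambda^*$ on $(0,1)$;
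\item $C''$, equal to 1 with probability $\lambda(t\mid x)/\lambda^*(t)$ and to $t$ otherwise, with $C''=1$ if $t=1$.
\end{itemize}
Put $C=\min\{C',C''\}$. Finally, replace $T$ by a draw from $\nu$ with probability $\delta$, and independently replace $C$ by 1 with probability $\delta$. Under $P_{t,\delta}$ we have $T\ind(X,C)$.

Let $T^*\in(0,1]$ have hazard $\lambda^*$ on $(0,1)$, and let $t_1,\dots,t_H$ be independent copies of $T^*$. Let $W$ be uniform. When $W$ lies in the $i$th of $H$ equal intervals, draw $(X,T,C)$ from $P_{t_i,\delta}$.

For fixed $t_1,\dots,t_H$, this law satisfies Assumptions 1 and 2, has $(T,W)\ind X$, and gives $(X,W)$ the same law as $Q$. So it is a null law for both hypotheses. Subjects in different intervals use independent $t_i$. Averaged over the $t_i$, a sample of size $n$ is therefore within $n^2/H$ in total variation of an i.i.d.\ sample from the law $\bar P_\delta$ in which $W$ is independent and every subject has a fresh copy of $T^*$.

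Compare $\bar P_\delta$ with the following scheme. A subject exits at $\min\{T^*,C'\}$. An exit at $T^*<1$ is recorded as a failure with probability $\lambda(T^*\mid X)/\lambda^*(T^*)$. Every other exit before the horizon is recorded as censoring. The two cause-specific hazards are
\[
\lambda\qquad\text{and}\qquad(\lambda^*-\lambda)+(\lambda+\gamma-\lambda^*)=\gamma,
\]
so the scheme has the same observed law as $Q$.

Outside an event of probability $O(\delta)$, an observation under $\bar P_\delta$ differs from one under the scheme only in that a failure time is shifted by $\delta U$. Failure times have a density given $X$, and translation is continuous in $L^1$. So the observed law under $\bar P_\delta$ converges to that under $Q$ in total variation as $\delta\to0$. Letting $H\to\infty$ and then $\delta\to0$ gives \eqref{eq:nopower}. \qed

\subsection{Proof of Theorem \ref{thm:modelx}}

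Suppose that no cause has both $X$ and another continuous variable as parents. We first reduce conditional independence to independence by rejection sampling, as in \citet{thams}. Keep each subject with probability $(\inf q)/q(X\mid W)$. Given their number, the kept subjects are i.i.d.\ with density proportional to $f(w)f(t\mid x,w)$ and with the same censoring kernels. Their law satisfies Assumptions 1 and 2. It makes $X$ and $W$ independent, so it satisfies $X\ind(W,T)$ if and only if $H_0$ holds.

Take the blocks $V_1=\{X\}$ and $V_2=W\cup T$, with $S$ empty. Conditions (O1) and (O2) fail. A knot $J$ would have $V_2\in\Pi(J)$ by (K2). No cause has $\Pi(c)=\{V_1,V_2\}$, so (K1) forces $\Pi(c)=\{V_2\}$ for every $c\in J$. Then no cause in $J$ has $X$ as a parent, which contradicts (K3). By Theorem \ref{thm:main}(i), pairMMD on the kept subjects is exact given their number. That number tends to infinity, so the test is also consistent.

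Conversely, let $c$ have parents $X$ and $Y$, where $Y\ne X$ is continuous, and let $c$ censor $T_k$. Repeat the argument of Section \ref{app:hard} with $P_*$ multiplied by $q(x\mid w)$ and with
\[
\ell_u=\{1+\epsilon\phi(T_k)u(Y)\}\{1+\epsilon\chi(C^c_k)\phi(X)u(Y)\}.
\]
The proof of Lemma \ref{lem:mix} is unchanged, since $q$ is bounded. Under $P_u$, the density of $X$ given $(W,T)$ is $q(x\mid w)$. So $P_u$ is a null law in the restricted model.

Let $Q$ have density $1+\epsilon^2\phi(T_k)\phi(X)1\{Y<1\}$ with respect to the new base law. The weight $q(X\mid W)$ is a function of the observations, so $Q$ and $\bar P$ again have the same observed law. Integrating out $T_k$ shows that $X$ given $W$ has density $q$ under $Q$. The law of $T$ given $(X,W)$ depends on $X$, so $Q$ is an alternative, and \eqref{eq:nopower} follows as before. \qed

\end{document}
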